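# Bayes risk, elicitability, and the distance to entropic risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Embrechts, Mao, Wang and Wang proved that a normalized monetary risk measure which is both elicitable and Bayes must be entropic. We determine what remains of this theorem when the risk measure is only within $\varepsilon$ of a Bayes risk on $[-1,1]$-valued losses. The theorem is not stable: for every $\varepsilon>0$, the largest possible distance to the entropic family on $[0,1]$-valued losses lies between $1/2$ and $1/2+O(\varepsilon)$. The failure is caused by rare events. On losses whose worst outcome has probability at least $p\le 1/2$, the largest possible distance has order $\min\{1,\sqrt{\varepsilon\log(1/p)}\}$. It is asymptotic to $(12-8\sqrt2)\sqrt{\varepsilon\log(1/p)}$ when $p$ and $\varepsilon\log(1/p)$ tend to zero. Letting $\varepsilon\to0$ proves a conjecture of the same authors: their continuity assumption can be dropped once the essential supremum is counted as entropic. Their characterization of the Expected Shortfall, in contrast, is stable with error $8\varepsilon$, provided that the Bayes estimator meets the interval spanned by the loss.

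**Keywords:** Bayes risk, elicitability, entropic risk measures, mixture concavity, stability

## 1 Introduction

A loss function $L$ produces two functionals of a random loss $X$,

$$\mathcal S(X)=\operatorname*{arg\,min}_{x\in\mathbb R}\mathbb E[L(x,X)]\qquad\text{and}\qquad \mathcal R(X)=\min_{x\in\mathbb R}\mathbb E[L(x,X)].\tag{1}$$

Functionals of the first kind are elicitable, so their forecasts can be ranked by a score (Gneiting (2011)). Those of the second kind are Bayes risks, and optimizing them amounts to minimizing an expectation. Embrechts et al. (2021) showed that among normalized monetary risk measures, only the entropic ones have both advantages.

A user who wants both advantages does not need an exact identity. It would be enough to forecast an elicitable $\mathcal S$ and to optimize a Bayes risk $\mathcal R$ that differs from it by a negligible amount $\varepsilon$. We ask whether $\mathcal S$ must then be nearly entropic.

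The answer is no. Example 1 gives convex risk measures $\mathcal S$ and $\mathcal R$, generated by the same loss function, that differ by at most $\varepsilon$ on all bounded losses. Yet every entropic risk measure misses $\mathcal S$ by almost $1/2$ on some indicator.

Our main result, Theorem 1, measures this failure. A deviation $\delta$ from the entropic family, on $[0,1]$-valued losses whose worst outcome has probability at least $p$, forces every Bayes risk to miss $\mathcal S$ by a constant multiple of $\delta^2/\log(1/p)$. This order is optimal, and we find the exact asymptotic constant. As a consequence, Corollary 1 proves the conjecture in Remark 5 of Embrechts et al. (2021).[^1] Theorem 2 describes, up to bounded error, all normalized monetary elicitable risk measures at finite distance from a Bayes risk. Theorem 3 shows that the characterization of the Expected Shortfall (ES) in the same paper is stable at a linear rate, under a mild condition on the estimator.

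The earlier results closest to ours are exact. Ben-Tal and Teboulle (2007) relate the shortfall risk measures of Föllmer and Schied (2002) to optimized certainty equivalents through a Lagrange multiplier, and our examples come from freezing that multiplier. Weber (2006) and Delbaen et al. (2016) represent risk measures with convex level sets as shortfalls, under continuity or convexity assumptions which we do not make. Grant et al. (2000) derive expected utility from betweenness, mixture concavity and continuity. Blier-Wong et al. (2026) axiomatize optimized certainty equivalents, and use the theorem of Embrechts et al. (2021) to single out the entropic ones. Chambers and Echenique (2025) prove that approximate versions of several other decision-theoretic axioms yield approximate representations. We know of no earlier quantitative form of the two characterizations studied here.

[^1]: Numbered statements from that paper refer to its version of March 21, 2021.

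## 2 Elicitable risk measures that are almost Bayes

### 2.1 Risk measures

Let $\mathcal L^\infty$ be the bounded random variables on an atomless probability space. A random variable is *simple* if it takes finitely many values, and "increasing" is meant in the weak sense. Except for Bayes estimators, which may be interval-valued, all functionals are law-invariant maps from $\mathcal L^\infty$ to $\mathbb R$. We write $\mathcal S(F)=\mathcal S(X)$ if $X$ has distribution $F$.

A functional $\mathcal S$ is *monetary* if it is monotone and translation invariant, and *normalized* if $\mathcal S(0)=0$. A normalized monetary functional is 1-Lipschitz in the supremum norm, respects stochastic order, and lies between the essential infimum and supremum. A *coherent* risk measure is monetary, convex and positively homogeneous.

We call $\mathcal S$ *elicitable* if, for some $L$, it is always the unique minimizer in (1). Following Embrechts et al. (2021), $(\mathcal S,\mathcal R)$ in (1) is a *Bayes pair* if the minimizers always form a nonempty closed interval. If $\mathcal S$ is also translation invariant, it is a *Bayes estimator* and $\mathcal R$ is a *Bayes risk measure*.

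Our upper bounds use only two consequences of these definitions. An elicitable functional has *convex level sets* (CxLS): each set $\{F:\mathcal S(F)=r\}$ is convex. An infimum of expected losses, over any set of actions, is *mixture concave*: it is a concave function of $F$.

The entropic risk measures are

$$\mathrm{ER}_\gamma(X)=\frac1\gamma\log\mathbb E[e^{\gamma X}],\quad 0<\gamma<\infty,$$

together with $\mathrm{ER}_0=\mathbb E$ and $\mathrm{ER}_\infty=\operatorname{ess\,sup}$. The value $\mathrm{ER}_\gamma(X)$ is continuous and increasing in $\gamma\in[0,\infty]$.

Theorem 4 of Embrechts et al. (2021) states that a normalized, monetary, mixture concave $\mathcal S$ with CxLS equals $\mathrm{ER}_\gamma$ for some $\gamma<\infty$, under the following assumption.

**(C)** For all $x<y$, the function $q\mapsto\mathcal S((1-q)\delta_x+q\delta_y)$ is continuous at $0$.

### 2.2 Distance to the entropic family

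Two functionals are *$\varepsilon$-close on* an interval $J$ if they differ by at most $\varepsilon$ at every $J$-valued $X\in\mathcal L^\infty$. For $p\in[0,1/2]$, let

$$\mathcal X_p=\{X:0\le X\le1,\ \mathbb P(X=\operatorname{ess\,sup}X)\ge p\}$$

and

$$\operatorname{dist}_p(\mathcal S)=\inf_{\gamma\in[0,\infty]}\ \sup_{X\in\mathcal X_p}|\mathcal S(X)-\mathrm{ER}_\gamma(X)|.\tag{2}$$

Thus $\mathcal X_0$ consists of all $[0,1]$-valued losses, and $\mathcal X_{1/n}$ covers every empirical distribution of $n\ge2$ observations in $[0,1]$. For $p>0$ we always write $\Lambda=\log(1/p)$.

**Definition 1.** A normalized monetary functional is

(i) *$\varepsilon$-admissible* if it has CxLS and is $\varepsilon$-close on $[-1,1]$ to a mixture concave functional;

(ii) *strongly $\varepsilon$-admissible* if it is convex, elicitable, and $\varepsilon$-close on $\mathbb R$ to a convex monetary Bayes risk measure.

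We denote by $\Delta(\varepsilon,p)$ the supremum of $\operatorname{dist}_p(\mathcal S)$ over all $\varepsilon$-admissible $\mathcal S$.

We prove upper bounds for the large class (i) and match them with examples from the small class (ii). The conclusions therefore hold for every class in between.

### 2.3 Examples from steep shortfalls

Call $\varphi:\mathbb R\to(-\infty,\infty]$ *steep* if $\varphi(0)=0$ and $\varphi(x)-x/a$ is increasing for some $a>0$. For $\tau>0$, define

$$\mathcal S_\varphi(X)=\inf\{c:\mathbb E[e^{\varphi(X-c)}]\le1\},\qquad \mathcal R_{\varphi,\tau}(X)=\inf_{c\in\mathbb R}\big\{c+\tau\,\mathbb E[e^{\varphi(X-c)}-1]\big\}.\tag{3}$$

**Proposition 1.** *Let $\varphi$ be steep with constant $a$.*

*(i) $\mathcal S_\varphi$ is normalized and monetary, has CxLS, and satisfies $\mathcal S_\varphi-a\le\mathcal R_{\varphi,a}\le\mathcal S_\varphi$.*

*(ii) If $\varphi$ is finite and convex, then $\mathcal S_\varphi$ is convex and elicitable, and $\mathcal R_{\varphi,\tau}$ is a convex monetary Bayes risk measure.*

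*(iii) If $\varphi$ is finite with all difference quotients in $[1/a,1/b]$, where $0<b\le a$, then for $\tau=(a+b)/2$,*

$$\mathcal S_\varphi-\frac{(a-b)^2}{8b}\le\mathcal R_{\varphi,\tau}\le\mathcal S_\varphi .$$

*Proof.* (i) It is immediate that $\mathcal S_\varphi$ is normalized and monetary. Let $s=\mathcal S_\varphi(X)$. The expectation $\mathbb E[e^{\varphi(X-c)}]$ is at most $1$ for $c>s$ and exceeds $1$ for $c<s$. Both statements survive mixing, which gives CxLS. The first also gives $\mathcal R_{\varphi,\tau}\le\mathcal S_\varphi$.

Take $\tau=a$. If $c<c'<s$, the objective in (3) at $c$ is at least $c+a(e^{(c'-c)/a}-1)\ge c'$. If $c\ge s$, it is at least $s-a$.

(ii) The function $e^\varphi$ is convex and strictly increasing. Hence $\mathcal S_\varphi$ is convex, and it is the unique minimizer in (1) for

$$L(x,y)=x+\int_0^{y-x}e^{\varphi(z)}\,\mathrm dz.\tag{4}$$

The objective defining $\mathcal R_{\varphi,\tau}$ is jointly convex in $(c,X)$, increasing in $X$, and tends to infinity as $|c|\to\infty$. Its minimizers form a compact interval that moves with translations of $X$.

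(iii) We have $\mathbb E[e^{\varphi(X-s)}]=1$. The objective at $c=s-t$ is therefore at least $s-t+\tau(e^{t/\theta}-1)$, with $\theta=a$ for $t\ge0$ and $\theta=b$ for $t\le0$. The minimum of this expression over $t\in\mathbb R$ is $s-H(\theta)$, where $H(\theta)=\theta\log(\theta/\tau)-\theta+\tau$. Since $H(\tau)=H'(\tau)=0$ and $H''\le1/b$ on $[b,a]$, the bound follows. ∎

**Example 1.** Fix $\varepsilon>0$ and $\eta\in(0,1/2)$. Let

$$\varphi(x)=\frac x\varepsilon+N\Big(x-\frac12\Big)_+^2,$$

with $N>0$ chosen below. The loss (4) defines a Bayes pair $(\mathcal S_\varphi,\mathcal R)$ of normalized convex monetary risk measures. The function $\Phi(x)=\int_{-\infty}^xe^{\varphi(z)}\,\mathrm dz$ satisfies $0\le\Phi\le\varepsilon e^\varphi$ and $\Phi(0)=\varepsilon$. Hence

$$\mathcal R(X)-\mathcal S_\varphi(X)=\mathbb E[\Phi(X-\mathcal S_\varphi(X))]-\varepsilon\in[-\varepsilon,0],\qquad X\in\mathcal L^\infty,$$

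and $\mathcal S_\varphi$ is strongly $\varepsilon$-admissible.

Take an event $A$ with $\mathrm{ER}_{1/\varepsilon}(\mathbf 1_A)=1/2$. Then $\mathcal S_\varphi(\mathbf 1_A)=1/2$ for every $N$. Choose $\gamma_0<\infty$ with $\mathrm{ER}_{\gamma_0}(\mathbf 1_A)\ge1-\eta$, and then an event $A'$ of positive probability with $\mathrm{ER}_{\gamma_0}(\mathbf 1_{A'})\le\eta/2$. For large $N$ we have $\mathbb P(A')e^{\varphi((1+\eta)/2)}>1$, so $\mathcal S_\varphi(\mathbf 1_{A'})\ge(1-\eta)/2$. Testing on $A$ if $\gamma\ge\gamma_0$, and on $A'$ otherwise, gives

$$\operatorname{dist}_0(\mathcal S_\varphi)\ge\tfrac12-\eta .$$

On all of $\mathcal L^\infty$, the distance to each $\mathrm{ER}_\gamma$ is infinite. Indeed, let $\mathbb P(B)=e^{-t}$ and $x\to\infty$. Then $x-\mathcal S_\varphi(x\mathbf 1_B)\to\varphi^{-1}(t)$, which grows like $\sqrt{t/N}$, whereas $x-\mathrm{ER}_\gamma(x\mathbf 1_B)\to t/\gamma\in[0,\infty]$.

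## 3 The sharp distance to entropic risk measures

Our main result shows that Example 1 is asymptotically extremal, and that its use of events with probability exponentially small in $1/\varepsilon$ is unavoidable.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following statements hold for $\varepsilon>0$.*

*(i) $1/2\le\Delta(\varepsilon,0)\le1/2+C\varepsilon$.*

*(ii) For every $p\in(0,1/2]$,*

$$c\min\{1,\sqrt{\varepsilon\log(1/p)}\}\le\Delta(\varepsilon,p)\le C\min\{1,\sqrt{\varepsilon\log(1/p)}\}.$$

*(iii) As $p\to0$ and $\varepsilon\log(1/p)\to0$,*

$$\Delta(\varepsilon,p)=\big(12-8\sqrt2+o(1)\big)\sqrt{\varepsilon\log(1/p)}.$$

*All three statements remain true if the supremum defining $\Delta$ is restricted to strongly $\varepsilon$-admissible risk measures.*

The proof is in Appendices A.1 and A.2; here is its outline. Linear programming duality gives one function $v$ that acts both as an approximate shortfall function and as an approximate Bayes loss for $\mathcal S$. Translation invariance then traps $v(x+h)$ between two affine functions of $v(x)$. With $\kappa=-\inf v$, the best step is $h=2\sqrt{\varepsilon\kappa}$. It determines the exponential growth rate of $v$ up to a relative error of order $\sqrt{\varepsilon/\kappa}$. Losses in $\mathcal X_p$ feel this growth only over a length of order $\min\{1,\kappa\Lambda\}$. The product of the last two quantities is largest when $\kappa$ has order $1/\Lambda$, and a shortfall with two exponential rates attains it.

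Since Theorem 1 assumes no continuity in the probabilities, it removes (C).

**Corollary 1.** *A normalized monetary risk measure on $\mathcal L^\infty$ is mixture concave and has CxLS if and only if it equals $\mathrm{ER}_\gamma$ for some $\gamma\in[0,\infty]$.*

*Proof.* Each $\mathrm{ER}_\gamma$ has both properties. Conversely, such an $\mathcal S$ is $\varepsilon$-admissible for every $\varepsilon>0$, so $\operatorname{dist}_p(\mathcal S)=0$ for every $p>0$.

Let $Z$ be the indicator of an event of probability $1/2$. The map $\gamma\mapsto\mathrm{ER}_\gamma(Z)$ is a homeomorphism from $[0,\infty]$ onto $[1/2,1]$. Every minimizing sequence in (2) therefore converges to the same $\gamma$, which is determined by $\mathcal S(Z)$ and does not depend on $p$. Hence $\mathcal S=\mathrm{ER}_\gamma$ on simple $[0,1]$-valued losses, and so on $\mathcal X_0$.

Applying this to $X\mapsto\mathcal S(aX)/a$ with $a\ge1$ shows that $\mathcal S$ is entropic on $[0,a]$-valued losses. Evaluation at $Z$ shows that the parameter is again $\gamma$. Translation invariance completes the proof. ∎

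Although (C) is not needed for the exact theorem, a quantitative form of it restores stability on all of $\mathcal X_0$. The proof is in Appendix A.2.

**Corollary 2.** *Let $\mathcal S$ be $\varepsilon$-admissible, $\varepsilon>0$, and suppose that $\mathcal S(\mathbf 1_A)\le4/5$ for an event $A$ of probability $p\in(0,1/2]$. Then*

$$\operatorname{dist}_0(\mathcal S)\le C\min\{1,\sqrt{\varepsilon\log(1/p)}\}$$

*for an absolute constant $C$. For all $\varepsilon$ and $p$, this is optimal up to the value of $C$.*

## 4 Risk measures at finite distance from a Bayes risk

We next allow an arbitrary finite error, but require it to be uniform over $\mathcal L^\infty$. Apart from the mean, the construction in Section 2.3 then accounts for everything.

**Theorem 2.** *For a normalized monetary $\mathcal S$ with CxLS, the following are equivalent:*

*(i) $\mathcal S-\mathcal R$ is bounded on $\mathcal L^\infty$ for some mixture concave $\mathcal R$;*

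*(ii) $\mathcal S-\mathbb E$ is bounded on $\mathcal L^\infty$, or $\mathcal S-\mathcal S_\varphi$ is bounded on $\mathcal L^\infty$ for some steep $\varphi$.*

*Moreover, if (i) holds with bound $\varepsilon>0$, then it holds with the same bound for*

$$\mathcal R(X)=\inf_{c\in\mathbb R}\{c+\mathbb E[\ell(X-c)]\}$$

*with some increasing $\ell:\mathbb R\to(-\infty,\infty]$.*

The proof is in Appendix A.3. By the last statement, Bayes risks with many auxiliary variables approximate $\mathcal S$ no better than infima over a single location parameter.

## 5 Stability of the characterization of ES

For $\alpha\in(0,1)$ and $\lambda\in[0,1]$, write $\mathrm{ES}_\alpha^\lambda=\lambda\mathrm{ES}_\alpha+(1-\lambda)\mathbb E$. Here

$$\mathrm{ES}_\alpha(X)=\min_{c\in\mathbb R}\Big\{c+\frac{\mathbb E[(X-c)_+]}{1-\alpha}\Big\},$$

and the minimum is attained at an $\alpha$-quantile (Rockafellar and Uryasev (2002)). Theorem 2 of Embrechts et al. (2021) identifies these mixtures as the coherent Bayes risk measures.

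Call a Bayes estimator *internal* if $\mathcal S(X)$ meets $[\operatorname{ess\,inf}X,\operatorname{ess\,sup}X]$ for every $X$. This holds for quantiles and for the estimator in Example 1.

**Theorem 3.** *Let $\mathcal R$ be a Bayes risk measure with an internal Bayes estimator. If a coherent risk measure $\mathcal Q$ is $\varepsilon$-close to $\mathcal R$ on $[-1,1]$, then it is $8\varepsilon$-close on $[0,1]$ to some $\mathrm{ES}_\alpha^\lambda$.*

*Proof.* It suffices to treat simple losses. Let $L$ be the loss function of the Bayes pair $(\mathcal S,\mathcal R)$. As in Lemmas 2 and 3 of Embrechts et al. (2021), we pass to an increasing convex minorant:

$$v(x)=\inf\{\mathbb E[L(0,Y)]:Y\text{ simple},\ |Y|\le1,\ \mathbb E[Y]\ge x\},\qquad |x|\le1.$$

A law-invariant coherent risk measure respects increasing convex order (Jouini et al. (2006); Föllmer and Schied (2016, Section 4.5)). In particular, $\mathcal Q\ge\mathbb E$. Since $\mathcal Q(Y)\le\mathbb E[L(0,Y)]+\varepsilon$ for simple $|Y|\le1$, the function $v$ is finite. Replacing each value of $X$ by a nearly optimal $Y$ gives

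$$\mathcal Q(X)\le\mathbb E[v(X)]+\varepsilon\qquad\text{if }|X|\le1.\tag{5}$$

If $\max X-\min X\le1$, choose $c\in\mathcal S(X)\cap[\min X,\max X]$. Then $0\in\mathcal S(X-c)$, and so

$$c+\mathbb E[v(X-c)]\le c+\mathcal R(X-c)\le\mathcal Q(X)+\varepsilon.\tag{6}$$

In particular, $v(0)\le\varepsilon$. Let $a$ and $b$ be subgradients of $v$ at $-1/4$ and $1/4$. Then $0\le a\le b$ and

$$v(x)\le\varepsilon+\max\{ax,bx\},\qquad |x|\le1/4.\tag{7}$$

If $b\le1$, apply (5) and (7) to $[0,1/4]$-valued losses. If $a\ge1$, apply them to $[-1/4,0]$-valued losses. In both cases, translation and scaling give $0\le\mathcal Q-\mathbb E\le8\varepsilon$ on $\mathcal X_0$.

Otherwise, choose $q\in(0,1)$ with $qb+(1-q)a=1$, and put $\mathcal Q_0=\mathrm{ES}_{1-q}^{1-a}$. If $A$ is an event of probability $q$ on which $X$ takes its largest values, then

$$\mathcal Q_0(X)=\min_c\{c+\mathbb E[\max\{a(X-c),b(X-c)\}]\}=\mathbb E[X(b\mathbf 1_A+a\mathbf 1_{A^c})].$$

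By (5) and (7), $\mathcal Q\le\mathcal Q_0+2\varepsilon$ on $[0,1/4]$-valued losses. Hence $\mathcal Q\le\mathcal Q_0+8\varepsilon$ on $\mathcal X_0$.

Write the two supporting lines of $v$ as $bx-r_+$ and $ax-r_-$, and put $r=qr_++(1-q)r_-$. Using them in (6) on $A$ and $A^c$, respectively, gives

$$\mathcal Q(X)\ge\mathcal Q_0(X)-r-\varepsilon\qquad\text{if }\max X-\min X\le1.\tag{8}$$

Let $Z$ equal $1/4$ with probability $q$ and $-1/4$ otherwise, so that $\mathbb E[v(Z)]=\mathcal Q_0(Z)-r$. Apply (8) to $2Z$ and (5) to $Z$:

$$2\mathcal Q_0(Z)-r-\varepsilon\le2\mathcal Q(Z)\le2\mathcal Q_0(Z)-2r+2\varepsilon .$$

Thus $r\le3\varepsilon$, and (8) gives $\mathcal Q\ge\mathcal Q_0-4\varepsilon$ on $\mathcal X_0$. ∎

*Remark 1.* The linear rate is optimal. The mean is the Bayes risk of $L(x,y)=x+(y-x)_+$, whose estimator is internal. For $\varepsilon\le1/2$, the coherent risk measure with distortion function $q+2\varepsilon q(1-q)$ is $\varepsilon$-close to the mean on $[-1,1]$. The distortion function of any $\mathrm{ES}_\alpha^\lambda$ is affine on $[0,1/2]$ or on $[1/2,1]$, so it errs by at least $\varepsilon/16$ on some indicator.

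## 6 Concluding remarks

The two characterizations of Embrechts et al. (2021) respond differently to small errors. In the setting of Theorem 3, a coherent risk measure that is almost Bayes stays near a mixture of ES and the mean. An elicitable risk measure that is almost Bayes may change its risk aversion far out in the tail, and Theorem 1 gives the price of doing so.

Three questions remain. We have not determined the limit of $\Delta(\varepsilon,p)$ when $p\to0$ and $\varepsilon\log(1/p)$ tends to a positive constant. Our upper bounds assume closeness on $[-1,1]$ and give conclusions on $[0,1]$, and we have not shown that the two intervals can be taken equal. Finally, it would be interesting to know the optimal stability rate without translation invariance, in the setting of Grant et al. (2000).

## A Lemmas and remaining proofs

### A.1 Lemmas for the upper bounds

In this subsection, $\varepsilon>0$, $d=2\varepsilon$, and $J$ is $[-1,1]$ or $\mathbb R$. The functional $\mathcal S$ is normalized and monetary, has CxLS, and is $\varepsilon$-close on $J$ to a mixture concave $\mathcal R$. The constants $C$, and those implicit in $O(\cdot)$, are absolute and may change from line to line.

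Every $X\in\mathcal X_p$, with essential supremum $M$, is the uniform limit of the simple variables $M-\lfloor n(M-X)\rfloor/n\in\mathcal X_p$. We may therefore restrict (2) to simple $X$.

**Lemma 1.** *There is an increasing $v:J\to(-\infty,\infty]$ such that, for all simple $J$-valued $X$,*

$$\mathcal S(X)\le\mathbb E[v(X)]+d,\tag{9}$$

$$\mathcal S(X)\le0\ \Longrightarrow\ \mathbb E[v(X)]\le0.\tag{10}$$

*Proof.* The set $\mathcal N=\{F:\mathcal S(F)\le0\}$ is convex, by a standard argument (cf. Delbaen et al. (2016)). Shift two of its members to the right until both have value $0$. A mixture of the shifted laws has value $0$ by CxLS, and it stochastically dominates the corresponding mixture of the original laws.

Each instance of (9) or (10) defines a closed subset of the compact space $\prod_{x\in J}[x-d,\infty]$. It thus suffices to solve a finite system

$$\int v\,\mathrm dF_i\ge\mathcal S(F_i)-d,\qquad\int v\,\mathrm dG_j\le0,$$

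where all laws are finitely supported in $J$, each $G_j$ belongs to $\mathcal N$, and the $F_i$ include the point masses at all points involved.

Suppose that there is no real solution. Farkas' lemma gives weights $\lambda_i,\mu_j\ge0$ with

$$G:=\sum_i\lambda_iF_i=\sum_j\mu_jG_j\qquad\text{and}\qquad\sum_i\lambda_i(\mathcal S(F_i)-d)>0.$$

The two families of weights have the same positive sum, which we normalize to $1$. Then $G\in\mathcal N$, and

$$d<\sum_i\lambda_i\mathcal S(F_i)\le\sum_i\lambda_i\mathcal R(F_i)+\varepsilon\le\mathcal R(G)+\varepsilon\le\mathcal S(G)+2\varepsilon\le d,$$

a contradiction.

Finally, replace $v(x)$ by $\inf\{v(y):y\in J,\ y\ge x\}$. This preserves (10), and it preserves (9) because $\mathcal S$ is monotone. ∎

Fix this $v$. It satisfies $v(x)\ge x-d$ and $v(0)\le0$. Put

$$\kappa=-\inf_Jv\in[0,\infty].$$

Applying (9) to $X+t$ and (10) to $X$ gives, whenever both are simple and $J$-valued,

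$$\mathbb E[v(X+t)]\le t-d\ \Longrightarrow\ \mathbb E[v(X)]\le0.\tag{11}$$

**Lemma 2.** *Suppose that $\kappa<\infty$. Put $m=\kappa+d$, $t=2m+d$ and $w=1+v/m\ge0$. Then $w(t)\ge3$ if $t\in J$, and $w(x+t)\ge2w(x)$ if $x\ge t$ and $x+t\in J$. For $p>0$ and simple $X\in\mathcal X_p$,*

$$0\le\max X-\mathcal S(X)\le9(\kappa+d)\Lambda.\tag{12}$$

*Proof.* The first claim follows from $v(t)\ge t-d=2m$.

For the second, we may assume that $v(x+t)<\infty$. Let $X$ equal $x$ with probability $q=2m/v(x+t)\in(0,1]$, and $-t$ otherwise. Then $\mathbb E[v(X+t)]\le t-d$, so (11) gives $qw(x)\le\mathbb E[w(X)]\le1$. Hence $2w(x)\le v(x+t)/m\le w(x+t)$.

It follows that $w(x)\ge2^{x/t-1}$ for $x\in J$ with $x\ge t$. For simple $X\in\mathcal X_p$, (10) gives $w(\max X-\mathcal S(X))\le1/p$. Therefore $\max X-\mathcal S(X)\le t(1+\Lambda/\log2)\le3t\Lambda$, which implies (12). ∎

**Lemma 3.** *Suppose that $h>d$ and $h+d<\min\{\kappa,\sup J\}$. Then $v$ is finite, and there are $K_-,K_+\ge0$ such that*

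$$K_-v(x)+h-d\le v(x+h)\le K_+\big(v(x)+h+d\big)\qquad\text{whenever }x,x+h\in J.\tag{13}$$

*Proof.* Let $J_h=J\cap(J-h)$. For simple $J_h$-valued $Y$, (11) gives

$$\mathbb E[v(Y)+h+d]\le0\ \Longrightarrow\ \mathbb E[v(Y+h)]\le0,$$

$$\mathbb E[v(Y+h)-h+d]\le0\ \Longrightarrow\ \mathbb E[v(Y)]\le0.$$

Choose $z\in J_h$ with $v(z)<-h-d$. If $x\in J_h$ and $v(x)<\infty$, let $Y$ equal $x$ with a small positive probability and $z$ otherwise. The first implication shows that $v(x+h)<\infty$. Since $v$ is finite at nonpositive points, it is finite throughout $J$.

Now suppose that $f,g$ are real functions, $\inf f<0$, and $\mathbb E[f(Y)]\le0$ implies $\mathbb E[g(Y)]\le0$ for simple $Y$. Separating the convex hull of the range of $(f,g)$ from $(-\infty,0]\times(0,\infty)$ gives $g\le\mu f$ for some $\mu\ge0$.

This applies to the first implication, with $f(z)<0$, and yields $K_+$. It applies to the second, with $f(-h)<0$. There $\mu>0$, because $v$ takes a positive value on $J_h$, and we set $K_-=1/\mu$. ∎

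The constant in Theorem 1(iii) comes from the next lemma.

**Lemma 4.** *Let $f:[0,T]\to\mathbb R$ satisfy $f(0)=0$ and have all difference quotients in a compact interval $I$. There is $b\in I$ such that $|f(x)-bx|\le(3-2\sqrt2)|I|T$ on $[0,T]$.*

*Proof.* Denote the bound by $\delta$. For $0<x\le T$, the interval with center $f(x)/x$ and radius $\delta/x$ meets $I$. Any two of these intervals also meet: for $x<y$,

$$\Big|\frac{f(x)}x-\frac{f(y)}y\Big|\le|I|\,\frac{y-x}y\le\frac\delta x+\frac\delta y,$$

because $x(y-x)/(x+y)\le(3-2\sqrt2)y$. Compact intervals that meet pairwise have a common point. ∎

**Lemma 5.** *There is an absolute $\rho_0>0$ with the following property. Let $J=[-1,1]$, $\kappa>0$, and $\rho:=2\sqrt{\varepsilon/\kappa}\le\rho_0$. Then:*

*(a) $\operatorname{dist}_0(\mathcal S)\le C\rho$.*

*(b) $\operatorname{dist}_p(\mathcal S)\le C\rho\min\{1,\kappa\Lambda\}$ for $p\in(0,1/2]$.*

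*(c) If $\rho\to0$, $\Lambda\to\infty$, and $\kappa\Lambda$ stays in a compact subset of $(0,\infty)$, then*

$$\operatorname{dist}_p(\mathcal S)\le\big(6-4\sqrt2+o(1)\big)\rho\min\{1,\kappa\Lambda\}.$$

*Proof.* Write $u_\gamma(x)=\int_0^xe^{\gamma z}\,\mathrm dz$, which is increasing in both $x$ and $\gamma\in\mathbb R$. We take $\rho_0$ small enough for the estimates below.

**1. A comparison principle.** Let $\gamma\in[0,\infty)$, $\eta,\zeta\ge0$ and $D\in(0,1]$, and suppose that

$$u_\gamma(x-\eta)-\zeta\le v(x)\le u_\gamma(x+\eta)+\zeta,\qquad-1\le x\le D.\tag{14}$$

Let $X\in\mathcal X_0$ be simple, and put $s=\mathcal S(X)$ and $r=\mathrm{ER}_\gamma(X)$. We claim that $|s-r|\le\eta+\zeta+d$ provided that

$$\max X-\mathcal S(X)\le D\qquad\text{and}\qquad\max X-\mathrm{ER}_\gamma(X)\le D.\tag{15}$$

We have $\mathbb E[u_\gamma(X-c)]=u_\gamma(r-c)\ge r-c$ for every $c$. Hence (10) gives $0\ge\mathbb E[v(X-s)]\ge r-s-\eta-\zeta$. For the other direction, put $c=r+\eta$. If $c\ge1$, then $s\le c$. Otherwise $X-c$ takes values in $[-1,D]$, and (9) gives $s-c\le\zeta+d$.

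**2. A difference equation.** Since $d=\rho^2\kappa/2$ and $\kappa=-v(-1)\le1+d$, we have $T:=1/\kappa\ge1-\rho^2/2$. Define $V(\xi)=v(\kappa\xi)/\kappa$ on $[-T,T]$. Then $V$ is increasing, $V(-T)=-1$, $V(0)\le0$ and $V(\xi)\ge\xi-\rho^2/2$. Lemma 3 with $h=\rho\kappa$ gives

$$K_-V(\xi)+\rho-\frac{\rho^2}2\le V(\xi+\rho)\le K_+\Big(V(\xi)+\rho+\frac{\rho^2}2\Big),\qquad-T\le\xi\le T-\rho.\tag{16}$$

We evaluate at $\xi=-T$, where $V=-1$, and at $\xi=T-\rho$, where $V\ge1/2$. The right inequality and $V(\xi)\le V(\xi+\rho)$ yield

$$1-3\rho\le K_+\le1+\rho+O(\rho^2).$$

Comparing the outer terms of (16) gives

$$(K_--K_+)V(\xi)\le(K_+-1)\rho+(K_++1)\rho^2/2\le2\rho^2+O(\rho^3).$$

At the same two points, this yields

$$-5\rho^2\le K_+-K_-\le2\rho^2+O(\rho^3).\tag{17}$$

With $\beta=(K_+-1)/\rho\in[-3,2]$, we conclude that

$$V(\xi+\rho)=(1+\beta\rho)V(\xi)+\rho+O(\rho^2)\big(1+|V(\xi)|\big).\tag{18}$$

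**3. Bounded arguments.** On bounded intervals, $u_\beta$ satisfies (18) with error $O(\rho^2)$. The difference $E=V-u_\beta$ is $O(\rho)$ on $[0,\rho]$. For $|\xi|\le4$ in the range of (16), it satisfies

$$|E(\xi+\rho)-E(\xi)|\le C\rho|E(\xi)|+C\rho^2.$$

Iterating $O(1/\rho)$ times in either direction gives

$$V(\xi)=u_\beta(\xi)+O(\rho),\qquad|\xi|\le\min\{T,4\}.\tag{19}$$

In particular, $u_\beta(1/2)\ge u_0(1/2)-C\rho$, and hence $\beta\ge-C\rho$.

If $T\le4$, then (14) holds with $\gamma=\max\{\beta,0\}/\kappa$, $D=1$, $\eta=0$ and $\zeta=O(\rho)$. Since $\kappa\ge1/4$ and $\Lambda\ge\log2$, this proves (a) and (b) in that case. In (c) we have $T\to\infty$. We may thus assume from now on that $T>4$. As $V(-4)\ge-1$ and $u_{1/2}(-4)<-1.7$, (19) forces $\beta\ge1/2$.

**4. Negative arguments.** For $\xi\le0$ we have $|V(\xi)|\le1$, and $u_\beta$ satisfies (18) with a uniform error $O(\rho^2)$. Thus

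$$|E(\xi)|\le\frac{|E(\xi+\rho)|+C\rho^2}{1+\rho/2}.$$

A bound $|E|\le C'\rho$ with $C'\ge2C$ therefore propagates to the left from $[0,\rho]$, and

$$V(\xi)=u_\beta(\xi)+O(\rho),\qquad-T\le\xi\le0.\tag{20}$$

**5. Positive arguments.** Put $W=1+\beta V$ and $K=\min\{K_-,K_+\}$. Then $W\ge1/2$ on $[0,T]$. By (16) and (17),

$$KW(\xi)-C\rho^2\le W(\xi+\rho)\le K_+W(\xi)+C\rho^2,\qquad0\le\xi\le T-\rho.\tag{21}$$

Since $K\ge1+\rho/2-O(\rho^2)$, we have $W(j\rho)\ge\frac12(1+\rho/4)^j$. Consequently $\sum_j\rho^2/W(j\rho)=O(\rho)$.

The $j$-th increment of $\log W$ along the grid $0,\rho,2\rho,\dots$ is within $O(\rho^2/W(j\rho))$ of $[\log K,\log K_+]$. Move each increment to the nearest point of this interval and interpolate linearly, keeping the last slope up to $T$. This gives a function $f$ with $f(0)=0$ and slopes in

$$I=\Big[\frac{\log K}\rho,\frac{\log K_+}\rho\Big]$$

such that $\log W=f+O(\rho)$ on the grid. Monotonicity of $W$ and (21) extend this estimate to $[0,T]$. By (17), $|I|\le2\rho+O(\rho^2)$, and every point of $I$ equals $\beta+O(\rho)$. In particular, $\min I\ge1/4$.

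Given $D\in(0,1]$, apply Lemma 4 on $[0,D/\kappa]$ to obtain $b\in I$, and put $\gamma=b/\kappa$. On $[0,T]$ we have $1+bV=W(1+O(\rho))$. Hence

$$|\log(1+bV(\xi))-b\xi|\le(3-2\sqrt2)|I|D/\kappa+O(\rho),\qquad0\le\xi\le D/\kappa.$$

On $(-\infty,0]$ we have $u_b-u_\beta=O(\rho)$ uniformly. Together with (20), this proves (14) with $\eta=(3-2\sqrt2)|I|D/b+O(\rho\kappa)$ and $\zeta=O(\rho\kappa)$. By Step 1, every simple $X\in\mathcal X_0$ satisfying (15) obeys

$$|\mathcal S(X)-\mathrm{ER}_\gamma(X)|\le\big(6-4\sqrt2+O(\rho)\big)\frac{\rho D}b+O(\rho\kappa).\tag{22}$$

**6. Choice of $D$.** Taking $D=1$ proves (a).

For simple $X\in\mathcal X_p$ and any $\gamma=b/\kappa$ with $b\in I$,

$$\max X-\mathrm{ER}_\gamma(X)\le\Lambda/\gamma\le\kappa\Lambda/\min I.\tag{23}$$

By (12) and (23), condition (15) holds with $D=\min\{1,18\kappa\Lambda\}$. Since $\kappa\le C\min\{1,\kappa\Lambda\}$, this proves (b).

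In (c), $\kappa\to0$, and (20) at $\xi=-T$ gives $\beta\to1$. Thus $I$ shrinks to $\{1\}$. Using (22) with $D=1$ together with (23), we get $\max X-\mathcal S(X)\le\kappa\Lambda/\min I+C\rho$. We may therefore take

$$D=\min\{1,\kappa\Lambda/\min I+C\rho\}=(1+o(1))\min\{1,\kappa\Lambda\}.$$

Now (22) proves (c). ∎

### A.2 Proofs of Theorem 1 and Corollary 2

*Upper bounds in (ii) and (iii).* Let $\mathcal S$ be $\varepsilon$-admissible, and use Appendix A.1 with $J=[-1,1]$. Set $\rho=\infty$ if $\kappa=0$. We always have $\operatorname{dist}_p(\mathcal S)\le1$.

If $\rho>\rho_0$, then $\kappa\le C\varepsilon$. Taking $\gamma=\infty$ and using (12) gives $\operatorname{dist}_p(\mathcal S)\le C\varepsilon\Lambda$. If $\rho\le\rho_0$, use Lemma 5(b) and the identity

$$\rho\min\{1,\kappa\Lambda\}=2\sqrt{\varepsilon\Lambda}\,\min\{(\kappa\Lambda)^{-1/2},(\kappa\Lambda)^{1/2}\}.\tag{24}$$

This proves the upper bound in (ii).

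For (iii), consider any sequence of triples $(\mathcal S,\varepsilon,p)$ with $\Lambda\to\infty$ and $\varepsilon\Lambda\to0$. The terms with $\rho>\rho_0$ have distance $o(\sqrt{\varepsilon\Lambda})$. Among the others, pass to a subsequence along which $\kappa\Lambda$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, Lemma 5(b) and (24) again give $o(\sqrt{\varepsilon\Lambda})$. Otherwise $\rho\to0$, and Lemma 5(c) and (24) give the bound $(12-8\sqrt2+o(1))\sqrt{\varepsilon\Lambda}$.

*Proof of (i).* Example 1 gives the lower bound. For the upper bound, decrease $\rho_0$ so that Lemma 5(a) gives $\operatorname{dist}_0(\mathcal S)\le1/2$ when $\rho\le\rho_0$.

In the remaining case, the numbers $m$ and $t$ of Lemma 2 are $O(\varepsilon)$. We may assume that $t\le1/4$, since otherwise the claim is trivial for large $C$. Define $\gamma\in(0,\infty]$ by $e^{\gamma/2}=w(1/2)$. As $w(1/2)\ge2^{1/(4t)}$, we have $(\log2)/\gamma\le2t$.

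Let $X\in\mathcal X_0$ be simple and $s=\mathcal S(X)$. By (10), $\mathbb E[w(X-s)]\le1$, so $\mathbb P(X\ge s+1/2)\le e^{-\gamma/2}$. If $\gamma=\infty$, this gives $s\le\max X\le s+1/2$, as required. Otherwise

$$\mathbb E[e^{\gamma X}]\le e^{\gamma(s+1/2)}+e^{\gamma/2}\le2e^{\gamma(s+1/2)},$$

and so $\mathrm{ER}_\gamma(X)\le s+1/2+2t$.

Conversely, put $c=\mathrm{ER}_\gamma(X)+1/2$. If $c\ge1$, then $s\le c$. If $c<1$, then $X-c$ takes values in $[-1,1/2]$, and Markov's inequality gives $\mathbb P(X>c)\le e^{-\gamma/2}$. Hence

$$\mathbb E[w(X-c)]\le1+w(1/2)\,\mathbb P(X>c)\le2.$$

By (9), $s\le c+m+d$. This proves (i).

*Lower bounds in (ii) and (iii).* Fix $l\in(0,1)$ and put

$$k=(\sqrt2-1)l,\qquad\sigma=\min\{1,4\sqrt{\varepsilon\Lambda}\},\qquad\varphi(x)=\Lambda\big(x+\sigma(x-k)_+\big).$$

For (ii) we take $l=1/5$. For (iii) we keep $l$ fixed while $\Lambda\to\infty$ and $\sigma\to0$, and afterwards let $l\uparrow1$.

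Apply Proposition 1 with $a=1/\Lambda$ and $b=a/(1+\sigma)$. Since $(a-b)^2/(8b)\le\sigma^2/(8\Lambda)\le2\varepsilon$, the Bayes risk measure $\mathcal R_{\varphi,\tau}+\varepsilon$ is $\varepsilon$-close to $\mathcal S_\varphi$ on $\mathbb R$. So $\mathcal S_\varphi$ is strongly $\varepsilon$-admissible.

For $y\in\{k,l\}$, take an event $A_y$ with

$$\frac{1-\mathbb P(A_y)}{\mathbb P(A_y)}=\frac{e^{\varphi(y)}-1}{1-e^{-\Lambda(1-y)}}.\tag{25}$$

Then $\mathcal S_\varphi(\mathbf 1_{A_y})=1-y$. Both indicators belong to $\mathcal X_p$. Indeed, for $l=1/5$, Bernoulli's inequality bounds (25) by

$$\frac{p^{-2/5}-1}{1-p^{4/5}}\le\frac{\frac25(1/p-1)}{\frac45(1-p)}\le\frac1p-1.$$

In the regime of (iii), (25) is at most $(1+o(1))p^{-l(1+\sigma)}$, which is eventually below $1/p-1$.

We have $\mathrm{ER}_\gamma(\mathbf 1_A)=1-y$ exactly when the log-odds against $A$ equal

$$G(\gamma,y)=\log(e^{\gamma y}-1)-\log(1-e^{-\gamma(1-y)}).$$

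By (25), the log-odds against $A_k$ equal $G(\Lambda,k)$, and those against $A_l$ are at least $G(\Lambda,l)+\Lambda\sigma(l-k)$. The derivatives

$$\partial_\gamma G=\frac y{1-e^{-\gamma y}}-\frac{1-y}{e^{\gamma(1-y)}-1},\qquad\partial_yG=\frac\gamma{1-e^{-\gamma y}}+\frac\gamma{e^{\gamma(1-y)}-1}$$

are positive, the first because $z/(1-e^{-z})>1>z'/(e^{z'}-1)$ for $z,z'>0$. As $\gamma\to\infty$, both $\partial_\gamma G/y$ and $\partial_yG/\gamma$ tend to $1$, uniformly for $y$ in $Y=[k/2,(1+l)/2]$.

Let $\mu\ge1$ be the least constant such that

$$y/\mu\le\partial_\gamma G\le\mu y\quad\text{and}\quad\partial_yG\le\mu\Lambda\qquad\text{on }[\Lambda,(1+\sigma)\Lambda]\times Y.$$

Since $\Lambda\ge\log2$ and $\sigma\le1$, the number $\mu$ is bounded in terms of $l$ alone. In the regime of (iii), $\mu\to1$. Put

$$r=\frac{\sigma(l-k)}{\mu(l+k)},\qquad\gamma_*=(1+r)\Lambda,\qquad\delta=\frac{rk}{\mu^2}=\frac{(3-2\sqrt2)\,\sigma l}{\mu^3}.$$

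The points $k-\delta$ and $l+\delta$ lie in $Y$, always for $l=1/5$ and eventually in (iii). Therefore

$$G(\gamma_*,k-\delta)\ge G(\Lambda,k)+\Lambda rk/\mu-\mu\Lambda\delta=G(\Lambda,k),$$

$$G(\gamma_*,l+\delta)\le G(\Lambda,l)+\mu\Lambda(rl+\delta)\le G(\Lambda,l)+\Lambda\sigma(l-k).$$

As $G$ increases in $y$, these inequalities give

$$\mathrm{ER}_{\gamma_*}(\mathbf 1_{A_k})\ge\mathcal S_\varphi(\mathbf 1_{A_k})+\delta,\qquad\mathrm{ER}_{\gamma_*}(\mathbf 1_{A_l})\le\mathcal S_\varphi(\mathbf 1_{A_l})-\delta.$$

Every $\gamma\ge\gamma_*$ thus errs by at least $\delta$ on $A_k$, and every $\gamma\le\gamma_*$ does so on $A_l$. Hence $\operatorname{dist}_p(\mathcal S_\varphi)\ge\delta$.

For $l=1/5$, this is the lower bound in (ii). In (iii), $\delta=(12-8\sqrt2+o(1))\,l\sqrt{\varepsilon\Lambda}$, and letting $l\uparrow1$ completes the proof. ∎

*Proof of Corollary 2.* We may assume that $\varepsilon\Lambda$ is below a small absolute constant. Applying (12) to $\mathbf 1_A$ gives $1/5\le9(\kappa+d)\Lambda$, so $\kappa\ge1/(90\Lambda)$. Then $\rho\le C\sqrt{\varepsilon\Lambda}\le\rho_0$, and Lemma 5(a) gives the bound.

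For optimality, use the preceding example with $l=1/5$. If $\mathbb P(A)=p\le\mathbb P(A_l)$, then $\mathcal S_\varphi(\mathbf 1_A)\le\mathcal S_\varphi(\mathbf 1_{A_l})=4/5$, while $\operatorname{dist}_0(\mathcal S_\varphi)\ge\delta$. ∎

### A.3 Proof of Theorem 2

The mean and $\mathcal R_{\varphi,a}$ are mixture concave, so (ii) implies (i) by Proposition 1(i).

Assume (i) with bound $\varepsilon>0$, and take $v$ from Lemma 1 with $J=\mathbb R$. All functionals compared below are monotone and translation invariant, so inequalities between them extend from simple losses to $\mathcal L^\infty$. By (9) and (10),

$$\mathcal S(X)-2\varepsilon\le\inf_c\{c+\mathbb E[v(X-c)]\}\le\mathcal S(X).$$

Taking $\ell=v+\varepsilon$ proves the last statement of the theorem. To prove (ii), we distinguish two cases.

**Case $\kappa=\infty$.** Lemma 3 applies to every $h>d$, and $v$ is unbounded in both directions. The inequality $v(x)\le K_+(v(x)+h+d)$ forces $K_+=1$. The outer terms of (13) then give $(K_--1)v(x)\le2d$, which forces $K_-=1$. Hence

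$$|v(x+h)-v(x)-h|\le d\qquad\text{for all }x\in\mathbb R,\ h>d.$$

Together with monotonicity, this shows that $v(x)-x$ is bounded. By (9) and (10), so is $\mathcal S-\mathbb E$.

**Case $\kappa<\infty$.** Take $m,t,w$ from Lemma 2. Define $\varphi(x)=(x/t)\log2$ for $x\le0$ and $\varphi(jt)=\log w(jt)$ for $j\ge1$. Interpolate linearly, using the value $\infty$ on $(jt,(j+1)t]$ if the value at the right endpoint is infinite. By Lemma 2, $\varphi$ is steep with $a=t/\log2$. In particular, $e^{\varphi(x-t)}\le e^{\varphi(x)}/2$.

Since $w$ is increasing, nonnegative, and at most $1$ on $(-\infty,0]$, we have

$$e^{\varphi(x-t)}\le1+w(x)\qquad\text{and}\qquad w(x-t)\le1+e^{\varphi(x)},\qquad x\in\mathbb R.$$

Let $X$ be simple and $s=\mathcal S(X)$. By (10), $\mathbb E[w(X-s)]\le1$. Thus $\mathbb E[e^{\varphi(X-s-2t)}]\le1$, and $\mathcal S_\varphi(X)\le s+2t$.

Conversely, if $\mathbb E[e^{\varphi(X-c)}]\le1$, then $\mathbb E[w(X-c-t)]\le2$. By (9), $s\le c+t+m+d\le c+2t$. Therefore $|\mathcal S-\mathcal S_\varphi|\le2t$. ∎
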